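# Sharp convergence conditions and rates for the noisy radial basis function method with surface splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banholzer, Fliege and Werner proved that their radial basis function method for noisy global optimisation, used with surface splines, samples densely if the regularisation parameters satisfy $n\gamma_n\to0$ and the target values are sufficiently low infinitely often. We prove a bound on the fill distance that holds on every compact set in $\mathbb R^d$ and for arbitrary data. It shows that $\gamma_n\to0$ suffices when a fixed fraction of the targets is low, and it yields convergence rates. We also determine exactly when the method converges. Assume unit weights, a domain that is the closure of its interior, and a regular parameter schedule (a power law, for example) with convergent $\gamma_n$. Then every run is dense if and only if

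$$\limsup_{n\to\infty}\ \theta_n\min\{n^{\nu/(2d)},\ \gamma_n^{-\nu/(2\nu+2d)}\}=\infty,$$

where $\nu$ is the exponent of the spline and $\theta_n\in(0,1]$ is the relative depth of the target below the response surface. If $\lim\gamma_n>0$, we require $\nu\ge2$.

**Keywords** Global optimisation · Noisy objective function · Radial basis functions · Fill distance · Convergence rates

**Mathematics Subject Classification** 90C26 · 65D12

## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X}f(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and $f$ is continuous and costly to evaluate. In step $n$, the values at the sample points $x_1,\dots,x_n$ are known only through approximations with

$$|f(x_i)-\hat f^{(n)}(x_i)|\le\epsilon_i^{(n)},\qquad i=1,\dots,n.\tag{2}$$

As in [1], the noise is called *fixed* if the approximations and bounds do not depend on $n$, and *iterative* if they may be revised.

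For exact data, Gutmann's *radial basis function (RBF) method* [4, 5] samples where a chosen target value can be interpolated with the least bumpiness. Banholzer, Fliege and Werner [1] extend it to noisy data through regularised least squares with parameters $\gamma_n$. Their main result [1, Theorem 5] gives density of the sample points for surface splines if $n\gamma_n\to0$ and the targets are low enough infinitely often. It provides no rate and does not say whether either hypothesis is needed.

Rates are known for related *Bayesian methods*. Calvin and Žilinskas [3] analyse a one-dimensional P-algorithm with shrinking target gaps, and Bull [2] analyses expected improvement for exact data. For noisy data, Vakili et al. [14] and Iwazaki and Takeno [6] treat sampling at the point of maximal variance. Kim et al. [8] obtain rates by inserting random or farthest-point steps into an arbitrary method.

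Rates are also known for *greedy kernel approximation* with positive definite kernels. Santin and Haasdonk [10] and Wenzel et al. [17] treat the P-greedy algorithm and its weak variants. Santin et al. [11, 12] allow decaying weakness parameters and regularisation, respectively. These results are the closest to our upper bound. They do not cover the RBF method, in which the kernel is only conditionally positive definite, the regularisation changes from step to step, and exploring steps alternate with local ones.

This paper improves [1, Theorem 5] in three ways, always for surface splines.

1. We bound the fill distance in terms of the number of low targets, their depth and the regularisation (Theorem 1). The resulting rates have optimal order in the cases described after Corollary 2.
2. We weaken $n\gamma_n\to0$ to boundedness of $n\gamma_n$. For bounded weights and a positive fraction of low targets, we weaken it to $\gamma_n\to0$ (Corollary 1).
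3. We give a condition on depths and regularisation that is necessary and sufficient for convergence (Theorem 2). This requires unit weights, a domain that is the closure of its interior, and a regular schedule with convergent $\gamma_n$. The linear spline is excluded when $\lim\gamma_n>0$.

To our knowledge, no necessary and sufficient condition on these parameters was previously known, even for exact data.

Several of our tools are borrowed. Lemma 3 is the spline version of the information gain bounds in [15], for which sharp forms are given by Janz et al. [7]. Lemma 4 uses the determinant argument of Srinivas et al. [13] with a free noise level, as in [6]. Noise-free counts of this kind are due to Bull [2] and to Vazquez and Petit, as reported in [9]. Objectives that are flat outside a bump also appear in [2]. Proposition 2 combines the convergence argument for Wynn's design algorithm [18] with a dilation identity of Pohozaev type.

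Section 2 recalls the method. Section 3 states the results and proves the upper bounds, Sect. 4 proves necessity, and Sect. 5 concludes.

## 2 The RBF method for noisy objective functions

Fix $\nu\in\mathbb N$ and an integer $m>\nu/2$. The surface spline with exponent $\nu$ is

$$\phi(r)=(-1)^{\lfloor\nu/2\rfloor+1}\begin{cases}r^\nu,&\nu\text{ odd},\\ r^\nu\log r,&\nu\text{ even},\end{cases}\qquad\phi(0)=0.$$

Let $\mathcal P$ be the space of polynomials of degree less than $m$, let $q=\dim\mathcal P$, and let $\pi(y)\in\mathbb R^q$ list the monomials of $\mathcal P$ at $y$. The initial points $x_1,\dots,x_{n_0}\in\mathcal X$ are $\mathcal P$-unisolvent. As in [1], the weights $w_i$ are bounded away from zero. After rescaling $w_i$ and $\gamma_n$ by a common factor, we assume $w_i\ge1$. We write $\lambda_n:=n\gamma_n>0$.

### Construction of response surface

Let $\Phi=(\phi(|x_i-x_j|))_{i,j\le n}$ and $W=\operatorname{diag}(w_i)$, and let $P$ have rows $\pi(x_i)^\top$. The response surface is $s_n(y)=\sum_ic_i\phi(|y-x_i|)+\mathbf b^\top\pi(y)$, where

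$$A_n\binom{\mathbf c}{\mathbf b}=\binom{(\hat f^{(n)}(x_i))_{i\le n}}{0},\qquad A_n:=\begin{pmatrix}\Phi+\lambda_nW^{-1}&P\\P^\top&0\end{pmatrix}.\tag{3}$$

Since $\Phi$ is positive semi-definite on $\ker P^\top$, the matrix $A_n$ is invertible even if points are repeated.

### Determination of next evaluation point

Put $\mathbf a(y)=(\phi(|y-x_1|),\dots,\phi(|y-x_n|),\pi(y)^\top)^\top$. The uncertainty function of [1, Proposition 2] is

$$v_n(y):=-\mathbf a(y)^\top A_n^{-1}\mathbf a(y)>0,\qquad V_n:=\max_{\mathcal X}v_n.$$

Given a target value $f_n^*<\min_{\mathcal X}s_n$, step $n$ selects

$$x_{n+1}\in\arg\min_{y\in\mathcal X}\frac{(s_n(y)-f_n^*)^2}{v_n(y)}.\tag{4}$$

For $f_n^*=-\infty$, it selects a maximiser of $v_n$. For $f_n^*=\min s_n$, we allow any point of $\mathcal X$. A *run* is an infinite sequence generated in this way, with ties broken arbitrarily.

In [1], earlier points are excluded from (4), so a minimiser need not exist. We allow repetitions. If $\mathcal X$ has no isolated points, every choice admissible in [1] also satisfies (4), by continuity.

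### Choice of target value

We call

$$\theta_n:=\frac{\min_{\mathcal X}s_n-f_n^*}{\max_{\mathcal X}s_n-f_n^*}\in[0,1]\tag{5}$$

the *depth* of step $n$, with $\theta_n=1$ for $f_n^*=-\infty$ and $\theta_n=0$ for $f_n^*=\min s_n$. Comparing $x_{n+1}$ with a maximiser of $v_n$ in (4) gives

$$v_n(x_{n+1})\ge\theta_n^2V_n.\tag{6}$$

Let $\Delta_n(y)=\min_{i\le n}|y-x_i|$, and let $\tilde w_n(y)$ be the weight of the nearest sample point (the latest one in case of ties). Theorem 5 of [1] states that a run is dense if $\lambda_n\to0$ and, for infinitely many $n$,

$$f_n^*<\min_{y\in\mathcal X}\Big[s_n(y)-\tau\|s_n\|_\infty\big(\Delta_n(y)+\tilde w_n(y)^{-1/2}\big)^{\rho/2}\Big].\tag{7}$$

Here $\tau>0$ and $0\le\rho<\min\{\nu,2\}$ are fixed.

The *fill distance* $h_n:=\max_{\mathcal X}\Delta_n$ is nonincreasing, and it tends to zero exactly when the run is dense. The method reports a sample point $x^{(n)}$ minimising $\hat f^{(n)}(x_i)+\epsilon_i^{(n)}$. By (2),

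$$f(x^{(n)})\le\min_{i\le n}\{f(x_i)+2\epsilon_i^{(n)}\}\le\min_{\mathcal X}f+\omega_f(h_n)+2\max_{i\le n}\epsilon_i^{(n)},\tag{8}$$

where $\omega_f$ is the modulus of continuity of $f$.

## 3 Convergence of method

### 3.1 Convergence results

Our first result makes no assumption on the data, or on the steps that it does not count.

**Theorem 1** *There is a constant $C$, depending only on $\nu$, $m$, $\mathcal X$ and the initial points, with the following property. Let $0<\theta\le1$ and $L>0$. If $k\ge1$ of the steps $j\le n$ of a run satisfy $\theta_j\ge\theta$ and $j\gamma_j\le L$, then*

$$h_n\le C\,\theta^{-2/\nu}\max\big\{k^{-1/d},\ (L/k)^{1/(\nu+d)}\big\}.\tag{9}$$

A *schedule* prescribes $\gamma_n>0$ and the depth $\theta_n\in(0,1]$ of every step. If $s_n$ is constant, any target below it is used, and the step has depth one. A schedule is *regular* if there is $\kappa\ge1$ such that, for every large $n$, at least $n/\kappa$ steps $j\le n$ satisfy

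$$\theta_j\ge\theta_n/\kappa\qquad\text{and}\qquad\lambda_j\le\kappa\lambda_n.$$

This holds, for example, if $\theta_n$ is nonincreasing, periodic or comparable to a power of $n$, and $\lambda_n$ is nondecreasing or comparable to a power of $n$. We put

$$r_n:=\max\{n^{-1/d},\ \gamma_n^{1/(\nu+d)}\}.$$

**Theorem 2** *Let $\mathcal X$ be the closure of its interior and let $w_i=1$. Consider a regular schedule with $\gamma_n\to\gamma\in[0,\infty)$, and assume $\nu\ge2$ if $\gamma>0$. Then every run, for all data, is dense in $\mathcal X$ if and only if*

$$\limsup_{n\to\infty}\ \theta_n\,r_n^{-\nu/2}=\infty.\tag{10}$$

*If (10) fails, then for any initial points and any positive error bounds there are $f\in C^\infty(\mathbb R^d)$, iterative noise satisfying (2), and a run with $f(x_n)\ge\min_{\mathcal X}f+1$ for all $n$. If moreover $n\gamma_n$ is bounded or $\gamma>0$, the data can be taken exact.*

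For example, let $\theta_n\asymp n^{-\alpha}$ and $\gamma_n\asymp n^{-\beta}$ with $\alpha\ge0$ and $\beta>0$. Then (10) holds exactly when

$$\alpha<\frac\nu2\min\Big\{\frac1d,\ \frac\beta{\nu+d}\Big\}.$$

For unit weights, (7) forces the depth to be bounded below, so [1, Theorem 5] applies only for $\alpha=0$ and $\beta>1$.

The next two corollaries hold on every compact $\mathcal X$. The first contains [1, Theorem 5].

**Corollary 1** *Let $M_n$ be the number of steps $j\le n$ that satisfy (7), and assume $M_n\to\infty$. The run is dense if either*

(a) *$n\gamma_n$ is bounded, or*

(b) *the weights are bounded and $\liminf_n M_n^{-1}\max_{j\le n}j\gamma_j=0$.*

*The limit condition in (b) holds if $\gamma_n\to0$ and $\limsup_n M_n/n>0$.*

Let $\mathcal N$ be the native space of $\phi$ on $\mathbb R^d$, with semi-norm $\|\cdot\|_\phi$.

**Corollary 2** *Suppose that, for some $\ell\in\mathbb N$ and $\theta>0$, any $\ell$ consecutive steps include one of depth at least $\theta$. Then the following hold for large $n$, with $C$ independent of $n$.*

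(a) *$h_n\le C\max_{n/2\le j\le n}r_j$.*

(b) *If $\gamma_n\asymp n^{-\beta}$ with $\beta>0$, then $V_n\le Cr_n^\nu$. If also $f\in\mathcal N$, every minimiser $\bar x_n$ of $s_n$ on $\mathcal X$ satisfies*

$$f(\bar x_n)-\min_{\mathcal X}f\le Cr_n^{\nu/2}\Big(\|f\|_\phi^2+\frac1{n\gamma_n}\sum_{i\le n}w_i(\epsilon_i^{(n)})^2\Big)^{1/2}.$$

(c) *Suppose the weights are bounded and, for large $n$, we have $\|s_n\|_\phi\ge\bar s>0$ and $|s_n(x_i)-\hat f^{(n)}(x_i)|\le\epsilon_i^{(n)}$ for all $i\le n$. Then $\gamma_n\le C\bar\epsilon_n$, where $\bar\epsilon_n=\frac1n\sum_i\epsilon_i^{(n)}$. In particular, the run is dense if $\bar\epsilon_n\to0$.*

Suppose that $\mathcal X$ has interior points. For unit weights, Lemma 2 below shows that no choice of points makes $V_n$ of smaller order than in (b). For $\beta\ge1+\nu/d$ and exact data, we obtain $h_n=\mathcal O(n^{-1/d})$ and an optimisation error $\mathcal O(n^{-\nu/(2d)})$. The first order is optimal by a volume count. The second is optimal for deterministic methods on the unit ball of $\mathcal N$, since by (11) below a bump of that height fits between any $n+1$ points; cf. [2].

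Part (c) concerns the adaptive choice of $\gamma_n$ in [1, problem (31)]. Under the same lower bound on $\|s_n\|_\phi$, the argument in [1, Theorem 3] needs $\sum_i(\epsilon_i^{(n)})^2=o(1/n)$, which fixed noise never satisfies. The error bounds $0.5\,i^{-0.4}$ and $0.5\,n^{-0.4}$ used in [1, Sect. 6] violate that condition, but they satisfy $\bar\epsilon_n\to0$.

### 3.2 Properties of the uncertainty function

In Sect. 3.2 and in Lemmas 4 and 5, the constants $c,C>0$ depend only on the quantities listed in Theorem 1, unless stated otherwise. We use the following standard facts; see [16, Chapter 10] and, for (N3), [1, Theorem 4].

**(N1)** If $\mu=\sum_ic_i\delta_{y_i}$ annihilates $\mathcal P$, then $s_\mu=\sum_ic_i\phi(|\cdot-y_i|)\in\mathcal N$ and $\langle s_\mu,u\rangle_\phi=\mu(u)$ for all $u\in\mathcal N$. Put $\|\mu\|^2=\sum_{i,j}c_ic_j\phi(|y_i-y_j|)$. A continuous $u$ lies in $\mathcal N$ if and only if $\sup_{\mu\neq0}|\mu(u)|/\|\mu\|<\infty$, and this supremum equals $\|u\|_\phi$.

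**(N2)** Choose unisolvent $z_1,\dots,z_q$ among the initial points, with Lagrange basis $p_1,\dots,p_q$ of $\mathcal P$. With $\|u\|_H^2=\|u\|_\phi^2+\sum_lu(z_l)^2$, the space $\mathcal N$ is a Hilbert space $H$ with reproducing kernel

$$\begin{aligned}K(x,y)={}&\phi(|x-y|)-\sum_lp_l(x)\phi(|z_l-y|)-\sum_lp_l(y)\phi(|x-z_l|)\\&+\sum_{l,l'}p_l(x)p_{l'}(y)\phi(|z_l-z_{l'}|)+\sum_lp_l(x)p_l(y).\end{aligned}$$

We write $k_y=K(\cdot,y)$ and $C_0=\max_{\mathcal X}K(y,y)\ge1$.

**(N3)** $C_c^\infty(\mathbb R^d)\subset\mathcal N$.

Dilating the points of $\mu$ by $t>0$ multiplies $\|\mu\|^2$ by $t^\nu$. For even $\nu$, the additional term containing $\log t$ vanishes, because $|x-y|^\nu$ is a polynomial of degree less than $2m$. Hence

$$\|u((\cdot-y)/t)\|_\phi^2=t^{-\nu}\|u\|_\phi^2.\tag{11}$$

Let $S=\{0,\dots,m-1\}^d$ and $\|y-x\|_\infty\le2t$. Tensor-product Lagrange interpolation on $x+tS$ gives coefficients $\ell_g$ such that $\delta_y-\sum_g\ell_g\delta_g$ annihilates $\mathcal P$. By the same scaling,

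$$\sum_{g\in x+tS}|\ell_g|\le C,\qquad\Big|u(y)-\sum_{g\in x+tS}\ell_gu(g)\Big|\le Ct^{\nu/2}\|u\|_\phi\quad(u\in\mathcal N).\tag{12}$$

For $L>0$ and $n\ge n_0$, define

$$E_n^L(u)=\|u\|_\phi^2+\frac1L\sum_{i\le n}w_iu(x_i)^2,\qquad v_n^L(y)=\sup_{u\ne0}\frac{u(y)^2}{E_n^L(u)},\qquad V_n^L=\max_{\mathcal X}v_n^L.$$

The function $v_n^L$ is nonincreasing in $n$. Since $\|u\|_H^2\le\max\{1,L\}E_n^L(u)$, we also have

$$v_n^{L'}\le v_n^L\le\frac L{L'}v_n^{L'}\quad(L'\le L),\qquad V_n^L\le C_0\max\{1,L\}.\tag{13}$$

Applying the definition at the points $z_l$ shows that

$$V_n^L\le B\quad\Longrightarrow\quad\|u\|_\phi^2+\frac1B\sum_lu(z_l)^2\le(q+1)E_n^L(u).\tag{14}$$

**Lemma 1** *We have $v_n=v_n^{\lambda_n}$. Moreover, for $f\in\mathcal N$,*

$$|s_n(y)-f(y)|^2\le v_n(y)\Big(\|f\|_\phi^2+\frac1{\lambda_n}\sum_{i\le n}w_i\big(f(x_i)-\hat f^{(n)}(x_i)\big)^2\Big).\tag{15}$$

*Proof* Let $(\mathbf c,\mathbf b)=A_n^{-1}\mathbf a(y)$ and $u_y=\phi(|\cdot-y|)-\sum_ic_i\phi(|\cdot-x_i|)-\mathbf b^\top\pi$. The linear system gives $u_y(x_i)=\lambda_nc_i/w_i$ and $P^\top\mathbf c=\pi(y)$. By (N1), $\langle u_y,u\rangle_\phi=u(y)-\sum_ic_iu(x_i)$. So $u_y$ represents evaluation at $y$ in the inner product belonging to $E_n^{\lambda_n}$, and $v_n^{\lambda_n}(y)=u_y(y)=v_n(y)$.

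Let $J(f)$ denote the bracket in (15). By (3) and (N1), $s_n$ is a stationary point of the quadratic functional $J$ on $\mathcal N$. Hence $J(f)=J(s_n)+E_n^{\lambda_n}(f-s_n)\ge E_n^{\lambda_n}(f-s_n)$, which gives (15). ∎

Fix $\psi\in C_c^\infty(\mathbb R^d)$, supported in the open unit ball, with $0\le\psi\le1=\psi(0)$.

**Lemma 2**

(a) *$v_n(y)\ge c\,\Delta_n(y)^\nu$. In particular, $h_n^\nu\le CV_n$.*

(b) *Let $w_i=1$ and let $D\subset\mathcal X$ be a closed ball. If $r_n\le1$, then $\max_Dv_n\ge c_Dr_n^\nu$, where $c_D>0$ does not depend on $n$, $\gamma_n$ or the sample points.*

*Proof* Testing with $u=\psi((\cdot-y)/t)$ and using (11) gives

$$\frac1{v_n(y)}\le\|\psi\|_\phi^2\,t^{-\nu}+\frac1{\lambda_n}\sum_{i:\,|x_i-y|<t}w_i.$$

Part (a) follows with $t=\Delta_n(y)$.

For small $t$, the ball $D$ contains at least $c't^{-d}$ disjoint open balls of radius $t$. Take $t=c''r_n$ with $c''$ small enough. Then one of these balls contains at most $nr_n^d/2$ sample points, and we let $y$ be its centre. If $r_n=n^{-1/d}$, this ball contains no sample point. Otherwise $\gamma_n=r_n^{\nu+d}$, and the last term above is at most $r_n^{-\nu}$. ∎

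**Lemma 3** *Let $y_1,\dots,y_N\in\mathcal X$, $G=(K(y_i,y_j))$ and $L>0$. Then*

$$\log\det(I+G/L)\le C(N/L)^{d/(\nu+d)}.$$

*Proof* Apply (12) with $x\in t\mathbb Z^d$ and $t\le1$. All $k_y$ with $y\in\mathcal X$ then lie within distance $Ct^{\nu/2}$ of one subspace of $H$ of dimension at most $Ct^{-d}$. They are also bounded in $H$. So for every integer $l\ge0$, they lie within squared distance $C(l+1)^{-\nu/d}$ of a subspace of dimension at most $l$.

The eigenvalues $g_1\ge g_2\ge\dots$ of the Gram matrix $G$ therefore satisfy $\sum_{i>l}g_i\le CN(l+1)^{-\nu/d}$. Taking $l=\lfloor i/2\rfloor$ gives $g_i\le CNi^{-1-\nu/d}$. Thus

$$\log\det(I+G/L)\le\int_0^\infty\log\Big(1+\frac{CN}L\,t^{-1-\nu/d}\Big)dt=C'(N/L)^{d/(\nu+d)}.\qquad∎$$

### 3.3 Proof of convergence

We count the steps at which the uncertainty is large. When $\lambda_n$ is unbounded, the unpenalised polynomial part can make $V_n$ unbounded. The parameter $B$ in the next lemma handles this without a logarithmic loss.

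**Lemma 4** *Let $B\ge1$, $\eta>0$ and $L\ge\eta B$. For any sequence of sample points, at most $C(L/B)\,\eta^{-1-d/\nu}$ indices $j\ge n_0$ satisfy*

$$V_j^L\le B\qquad\text{and}\qquad v_j^L(x_{j+1})\ge\eta B.$$

*Proof* Let $j_1<\dots<j_N$ be such indices and put $y_i=x_{j_i+1}$. By (14) at the index $j_1$,

$$E_{j_i}^L(u)\ge\frac1{q+1}\Big(\|u\|_\phi^2+\frac1B\sum_lu(z_l)^2\Big)+\frac1L\sum_{i'<i}u(y_{i'})^2.$$

The first term on the right is the squared norm belonging to the kernel

$$\tilde K(x,y)=(q+1)\Big(K(x,y)+(B-1)\sum_lp_l(x)p_l(y)\Big).$$

Let $\tilde G=(\tilde K(y_i,y_j))$, and let $t_i$ be the supremum of $u(y_i)^2$ over all $u$ for which the right-hand side is at most one. Then $t_i\ge v_{j_i}^L(y_i)\ge\eta B$. The computation in Lemma 1, without the polynomial block, shows that $L+t_i$ is the $i$-th pivot in Gaussian elimination for $LI+\tilde G$. Hence $\det(I+\tilde G/L)=\prod_i(1+t_i/L)$.

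The matrix $\tilde G$ is the sum of $(q+1)G$ and a positive semi-definite matrix of rank at most $q$ and trace at most $CNB$. The map $M\mapsto\log\det(I+M)$ is subadditive on positive semi-definite matrices. Put $T=NB/L$. Using $\eta B\le L$, Lemma 3 and $B\ge1$, we obtain

$$\eta T\log2\le N\log\Big(1+\frac{\eta B}L\Big)\le C(N/L)^{d/(\nu+d)}+q\log(1+CT)\le C'T^{d/(\nu+d)}.$$

So $T\le C\eta^{-1-d/\nu}$. ∎

**Lemma 5** *Let $\theta,\varepsilon\in(0,1]$, $L>0$ and $\eta=\theta^2\varepsilon$. At most $C(\eta^{-d/\nu}+L\eta^{-1-d/\nu})$ steps of a run satisfy $\theta_j\ge\theta$, $\lambda_j\le L$ and $V_j\ge\varepsilon$.*

*Proof* By (6), each such step has $v_j(x_{j+1})\ge\theta^2V_j\ge\eta$.

First consider those with $\lambda_j\le1$, and put $L'=\max\{\eta,\min\{L,1\}\}$. By (13), $V_j^{L'}\le C_0$ and $v_j^{L'}(x_{j+1})\ge\eta$. Apply Lemma 4 with $L'$, $C_0$ and $\eta/C_0$ in place of $L$, $B$ and $\eta$. It bounds the number of these steps by $C(\eta+L)\eta^{-1-d/\nu}$.

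To each remaining step assign two numbers: the $\Lambda\in\{2,4,\dots\}$ with $\Lambda/2<\lambda_j\le\Lambda$, and the least $B\in\{1,2,4,\dots\}$ with $V_j^\Lambda\le B$. Then $\Lambda<2L$, and $B\le2C_0\Lambda$ by (13). If $B=1$, we have $v_j^\Lambda(x_{j+1})\ge\eta$. If $B>1$, we have

$$v_j^\Lambda(x_{j+1})\ge\theta^2V_j\ge\theta^2V_j^\Lambda/2\ge\theta^2B/4.$$

In both cases Lemma 4 applies with $\Lambda$, $B$ and $\eta/(4C_0)$. So at most $C(\Lambda/B)\eta^{-1-d/\nu}$ steps are assigned the pair $(\Lambda,B)$. Summing the geometric series in $B$ and $\Lambda$ completes the proof. ∎

*Proof of Theorem 1* Let $\varrho$ be the maximum in (9), and put $\varepsilon=C_1\theta^{-2}\varrho^\nu$ with $C_1\ge1$. If $\varepsilon>1$, then (9) follows from $h_n\le\operatorname{diam}\mathcal X$.

Otherwise, the bound in Lemma 5 is at most $2CC_1^{-d/\nu}k$, which is less than $k$ for a large fixed $C_1$. Hence one of the $k$ steps satisfies

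$$V_j<C_1\theta^{-2}\varrho^\nu.\tag{16}$$

Now (9) follows from $h_n\le h_j$ and Lemma 2(a). ∎

*Proof of Corollary 1* (a) Let $L=\max\{1,\sup_n\lambda_n\}$. Suppose that some $y_0\in\mathcal X$ has positive distance from the run, so that $v_n(y_0)\ge c$ by Lemma 2(a). Constants may now depend on the run.

Consider a step satisfying (7). Let $y=x_{n+1}$, let $x_i$ be its nearest earlier point, and put $t=|y-x_i|+w_i^{-1/2}\le\operatorname{diam}\mathcal X+1$. If $f_n^*$ is finite, (7) gives

$$s_n(y_0)-f_n^*\le s_n(y)-f_n^*+2\|s_n\|_\infty\le\big(1+2\tau^{-1}t^{-\rho/2}\big)\big(s_n(y)-f_n^*\big).$$

By (4), $v_n(y)\ge ct^\rho$. This also holds if $f_n^*=-\infty$.

Fix $\rho'$ with $\rho<\rho'<\min\{\nu,2\}$. Since $\phi(|\cdot|)$ is locally Lipschitz, (N2) gives

$$\|k_y-k_{x_i}\|_H^2=-2\phi(|y-x_i|)+\mathcal O(|y-x_i|^2)\le Ct^{\rho'}.$$

From $u(y)^2\le2u(x_i)^2+2\|k_y-k_{x_i}\|_H^2\|u\|_H^2$ we get $v_n(y)\le2L/w_i+CLt^{\rho'}\le C't^{\rho'}$. The two bounds on $v_n(y)$ force $t\ge c$. So $v_n^L(x_{n+1})\ge c$ for infinitely many $n$, which contradicts Lemma 4 with $B=C_0L$ and small $\eta$.

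This argument compares $x_{n+1}$ only with the unsampled point $y_0$. It therefore also covers the selection rule of [1] on sets with isolated points.

(b) If $w_i\le\bar w$, evaluating (7) at a minimiser of $s_n$ gives

$$\min s_n-f_n^*>\tfrac12\tau\bar w^{-\rho/4}(\max s_n-\min s_n).$$

So the depths of these steps are bounded below. Apply Theorem 1 with $k=M_n$ and $L=\max_{j\le n}\lambda_j$. For the last assertion, note that $\gamma_n\to0$ implies $\max_{j\le n}\lambda_j=o(n)$. ∎

*Proof of Corollary 2* At least $cn$ steps $j\in[n/2,n]$ have depth at least $\theta$. Theorem 1 with $L=n\max_{n/2\le j\le n}\gamma_j$ gives (a).

In (b), for large $n$, one of these steps has $V_j\le Cr_n^\nu$ by (16). By (13), $V_n\le\max\{1,\lambda_n/\lambda_j\}V_j\le CV_j$. The error bound follows from (15) and $f(\bar x_n)-\min f\le2\|s_n-f\|_\infty$.

In (c), the system (3) gives $|c_i|\le w_i\epsilon_i^{(n)}/\lambda_n$. Hence $\bar s^2\le\mathbf c^\top\Phi\mathbf c\le C(\sum_i|c_i|)^2\le C'(\bar\epsilon_n/\gamma_n)^2$. Now apply (a). ∎

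*Remark 1* Theorems 1 and 2 also hold for Gutmann's interpolation method, that is, for $\gamma_n\equiv0$ with exact data and distinct points. Here (4) is taken over the unsampled points and $r_n=n^{-1/d}$. In the proofs, one sets $E_n^0(u)=\|u\|_\phi^2$ if $u$ vanishes at $x_1,\dots,x_n$, and $E_n^0(u)=\infty$ otherwise. Lemmas 1 and 2 then hold without the sums over sample points, and $v_n\le v_n^L$ for every $L>0$. The threshold for the depth is thus $n^{-\nu/(2d)}$.

## 4 Necessity of the convergence condition

In this section, $\mathcal X$ is the closure of its interior and $w_i=1$. The schedule need not be regular.

### 4.1 Shallow target values

**Proposition 1** *Let $\gamma_n\to0$ and $\theta_n\le Mr_n^{\nu/2}$ for all $n$. For any positive error bounds, there are a smooth objective $f_0\ge0$ and iterative noise satisfying (2) such that no run is dense. If $\lambda_n$ is bounded, the data can be taken exact.*

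*Proof* Fix a closed ball $D\subset\mathcal X$ and an interior point $y_0\notin D$. Let $U$ be the open ball of radius $R$ about $y_0$. We take $R$ so small that $U\subset\mathcal X\setminus D$ and the grid $y_0+R((1,\dots,1)+S)$ lies in $\mathcal X$. This grid lies outside $U$. Put

$$F=\psi((\cdot-y_0)/R),\qquad\sigma_n=\sqrt{v_n},\qquad\Sigma_n=\max_{\mathcal X\setminus U}\sigma_n.$$

Lemma 2(b) and (12) give, for large $n$ and with constants independent of $R$,

$$\Sigma_n\ge cr_n^{\nu/2},\qquad\sqrt{V_n}\le C(\Sigma_n+R^{\nu/2}).\tag{17}$$

We specify the data in two cases.

*Case A: $\lambda_n$ is bounded.* Take $f_0=F$ with exact data, and put $\tilde s_n=s_n$.

*Case B: $\lambda_n$ is unbounded.* Take $f_0=0$. Let $\tilde s_n$ be the orthogonal projection of $F$ in $H$ onto the span of $k_{x_1},\dots,k_{x_n}$. By (N2), $\tilde s_n=\sum_ic_i\phi(|\cdot-x_i|)+p$ with $P^\top\mathbf c=0$ and $p\in\mathcal P$. We split coefficients equally among coinciding points and supply the data

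$$\hat f^{(n)}(x_i)=\zeta_n\big(\tilde s_n(x_i)+\lambda_nc_i\big),$$

with $\zeta_n>0$ so small that (2) holds. By (3), $s_n=\zeta_n\tilde s_n$. Neither (4) nor (5) changes when surface and target are multiplied by a positive number. We may therefore work with $\tilde s_n$, and we write $f_n^*$ for the rescaled target.

Suppose that a run is dense. We claim that

$$\|\tilde s_n-F\|_\infty\to0\qquad\text{and}\qquad|\tilde s_n-F|\le b_n\sigma_n\ \text{ on }\mathcal X,\tag{18}$$

where $b_n=\|F\|_\phi$ and $V_n\to0$ in Case A, and $b_n\to0$ in Case B.

In Case A, let $L=\max\{1,\sup_n\lambda_n\}$ and let $\omega$ be the modulus of continuity of $y\mapsto k_y$ on $\mathcal X$. Fix $\delta>0$ and $l\in\mathbb N$. For large $n$, every $y\in\mathcal X$ has $l$ sample points within distance $\delta$, because $\mathcal X$ has no isolated points. Averaging $u$ over these points gives $\sigma_n(y)\le\sqrt L\,(l^{-1/2}+\omega(\delta))$. So $V_n\to0$, and (18) follows from (15).

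In Case B, the projections $\tilde s_n$ converge in $H$ to some $F_\infty$. This function equals $F$ at all sample points, and hence on $\mathcal X$. Since $\tilde s_n-F_\infty$ vanishes at $x_1,\dots,x_n$, (18) holds with $b_n=\|\tilde s_n-F_\infty\|_\phi$.

By (18), $\max\tilde s_n-\min\tilde s_n\to1$. Also $\theta_n\to0$. So (5) gives, for large $n$,

$$\delta_n:=\min\tilde s_n-f_n^*\le2Mr_n^{\nu/2}.$$

Let $y_n'$ maximise $\sigma_n$ on $\mathcal X\setminus U$, and let $y_n''$ minimise $\tilde s_n$ on $\mathcal X$. Let $y_n$ be whichever of the two has the larger value of $\sigma_n$, so that $\sigma_n(y_n)\ge\Sigma_n$. Since $F(y_n')=0\le F(y_n'')$,

$$t_n:=\tilde s_n(y_n)-f_n^*\le\delta_n+2\min\{\|\tilde s_n-F\|_\infty,\ b_n\sigma_n(y_n)\}.$$

Hence $t_n\to0$, and $t_n/\sigma_n(y_n)\le CM+2b_n$ by (17).

Now suppose that $n$ is large and $F(x_{n+1})>1/2$. Then $\tilde s_n(x_{n+1})-f_n^*\ge1/4$, and comparison with $y_n$ in (4) yields

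$$\frac14\le\sqrt{V_n}\,\frac{t_n}{\sigma_n(y_n)}.$$

In Case A, the right-hand side tends to zero. In Case B, (17) bounds it by $Ct_n+CR^{\nu/2}(CM+2b_n)$. This is eventually less than $1/4$, provided that $R$ was chosen small enough in terms of $M$.

In both cases, only finitely many sample points lie in the nonempty open set $\{F>1/2\}\subset\mathcal X$. This contradicts density. ∎

### 4.2 Non-vanishing regularisation

If $\gamma_n$ has a positive limit, even purely global steps leave a hole. We show that $v_n$ converges and that its limit cannot be constant. The second fact rests on the following lemma.

**Lemma 6** *Let $\nu\ge2$. For any sample points and any $L>0$,*

$$\sum_{i\le n}x_i\cdot\nabla v_n^L(x_i)\ge2dL.$$

*Proof* Since $\nu\ge2$, the function $\phi(|\cdot|)$ is $C^1$ and its gradient vanishes at the origin. Let $A(t)$ be the matrix in (3) for the points $tx_1,\dots,tx_n$, with $L$ in place of $\lambda_n$, and put $A=A(1)$. By Lemma 1, $v_n^L=-\mathbf a^\top A^{-1}\mathbf a$.

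Let $\dot{\mathbf a}_i$ be the derivative of $\mathbf a$ at $x_i$ in the direction $x_i$, and let $e_i$ be the $i$-th unit vector. Then

$$\mathbf a(x_i)=Ae_i-Le_i,\qquad\dot{\mathbf a}_i^\top e_i=0,\qquad A'(1)=\sum_{i\le n}\big(\dot{\mathbf a}_ie_i^\top+e_i\dot{\mathbf a}_i^\top\big).$$

Therefore

$$\sum_ix_i\cdot\nabla v_n^L(x_i)=2L\sum_i\dot{\mathbf a}_i^\top A^{-1}e_i=L\operatorname{tr}\big(A^{-1}A'(1)\big)=L\,\frac d{dt}\log|\det A(t)|\Big|_{t=1}.$$

Let the columns of $Z$ be an orthonormal basis of $\ker P^\top$. This space does not change under dilation. Let $\mathsf m$ be the sum of the degrees of the monomials in $\pi$. The block structure of $A(t)$ and the scaling used for (11) give

$$|\det A(t)|=t^{2\mathsf m}\det(P^\top P)\,\det\big(LI+t^\nu Z^\top\Phi Z\big).$$

The last factor is nondecreasing in $t$, because $Z^\top\Phi Z$ is positive semi-definite. Moreover, $\mathsf m\ge d$ because $m\ge2$. So the logarithmic derivative at $t=1$ is at least $2d$. ∎

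**Proposition 2** *Let $\nu\ge2$ and $\gamma_n\to\gamma\in(0,\infty)$. If $x_{n+1}$ maximises $v_n$ in every step, then $\{x_n\}$ is not dense in $\mathcal X$.*

*Proof* Put $\tilde v_n=v_n^{\gamma n}$. Constants may depend on $\gamma$, and all indices are taken large.

*Step 1: boundedness.* Let $\Lambda=2\gamma n$. The steps $j\in[n/2,n]$ have $\Lambda/8\le\lambda_j\le\Lambda$, so $v_j^\Lambda(x_{j+1})\ge V_j^\Lambda/8$ by (13). Let $B\ge1$. By Lemma 4 with $\eta=1/(16C_0)$, at most $C\Lambda/B$ of these steps have $B/2<V_j^\Lambda\le B$. The condition $\eta B\le\Lambda$ holds whenever such a step exists, again by (13).

Summing over dyadic $B$, we find a constant $B_0\ge1$ such that fewer than $n/4$ of these steps have $V_j^\Lambda>B_0$. By monotonicity, $\max\tilde v_n\le V_n^\Lambda\le B_0$. It now follows from (13) that $v_n-\tilde v_n\to0$ uniformly on $\mathcal X$.

*Step 2: convergence.* Let $\xi_n=\frac1n\sum_{i\le n}\delta_{x_i}$ and $\chi_n=\gamma^{-1}\xi_n-\sum_l\delta_{z_l}$. On $H$, define

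$$T_n=I+\int k_x\otimes k_x\,d\chi_n(x).$$

Then $\langle u,T_nu\rangle_H=E_n^{\gamma n}(u)$ and $\tilde v_n(y)=\langle k_y,T_n^{-1}k_y\rangle_H$. By Step 1 and (14), $cI\le T_n\le CI$. The operators $T_n-I$ have finite rank and bounded trace norm. So $\Psi_n=\log\det T_n$ is well defined and bounded.

Along the segment from $T_n$ to $T_l$, the second derivative of $\log\det$ lies between two negative constant multiples of $\|T_l-T_n\|_{\rm HS}^2$. Taylor's formula therefore gives

$$\Psi_l-\Psi_n=\gamma^{-1}\int\tilde v_n\,d(\xi_l-\xi_n)-\vartheta_{l,n}\|T_l-T_n\|_{\rm HS}^2,\qquad c\le\vartheta_{l,n}\le C.$$

Put $G_n=\gamma^{-1}(\max\tilde v_n-\int\tilde v_n\,d\xi_n)\ge0$. Since $\xi_l$ is a probability measure,

$$\Psi_l-\Psi_n+c\|T_l-T_n\|_{\rm HS}^2\le G_n.\tag{19}$$

For $l=n+1$, we have $\xi_{n+1}-\xi_n=(\delta_{x_{n+1}}-\xi_n)/(n+1)$ and $\tilde v_n(x_{n+1})=\max\tilde v_n-o(1)$. Thus

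$$(n+1)(\Psi_{n+1}-\Psi_n)=G_n-o(1).\tag{20}$$

Let $D_n=\limsup_l\Psi_l-\Psi_n$. By (19), $D_n\le G_n$, so (20) gives $(n+1)D_{n+1}\le nD_n+o(1)$. Hence $\limsup D_n\le0$, which means that $\Psi_n$ converges. Since $\sum1/n$ diverges, (20) then forces $\liminf G_n=0$. Taking $n$ large with $G_n$ small in (19) shows that $\{T_n\}$ is a Cauchy sequence. So $\tilde v_n$ and $v_n$ converge uniformly on $\mathcal X$ to a continuous function $v_\infty$.

*Step 3: the limit is not constant.* The identity $T^{-1}=I-(T-I)+(T-I)T^{-1}(T-I)$ gives

$$\tilde v_n(y)=K(y,y)-\int K(x,y)^2d\chi_n(x)+\iint K(x,y)K(x',y)\langle k_x,T_n^{-1}k_{x'}\rangle_H\,d\chi_n(x)\,d\chi_n(x').$$

Here $K$ is $C^1$, the inner products are uniformly bounded, and the measures $\chi_n$ have bounded total variation. So the gradients $\nabla\tilde v_n$ are bounded and equicontinuous on $\mathcal X$, and a subsequence converges uniformly.

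If $v_\infty$ were constant, the limit of this subsequence would vanish in the interior of $\mathcal X$, and hence on $\mathcal X$. But Lemma 6 gives $\int x\cdot\nabla\tilde v_n\,d\xi_n\ge2d\gamma$ for all $n$, a contradiction.

There are thus $\delta>0$ and an open ball in $\mathcal X$ on which $v_\infty\le\max v_\infty-\delta$. For large $n$, this ball contains no maximiser of $v_n$. It therefore contains only finitely many sample points. ∎

*Proof of Theorem 2* For a regular schedule, Theorem 1 with $k\ge n/\kappa$, $\theta=\theta_n/\kappa$ and $L=\kappa\lambda_n$ gives $h_n\le C\theta_n^{-2/\nu}r_n$ for large $n$. If (10) holds, then $\liminf h_n=0$, so the run is dense.

Suppose that (10) fails. If $\gamma=0$, Proposition 1 provides an objective $f_0\ge0$, data, and a run that is not dense. If $\gamma>0$, take $f_0=0$ with exact data. Then $s_n=0$, every step maximises $v_n$, and Proposition 2 applies.

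In both cases the run misses an open ball in $\mathcal X$, say with centre $y$ and radius $t$. Put $f=f_0-2\psi((\cdot-y)/t)$. This function agrees with $f_0$ at all sample points, so the same data and the same run are admissible for $f$. Since $0\le f_0\le1$, we have $f(x_n)\ge0$ for all $n$, while $f(y)\le-1$. ∎

## 5 Conclusions

For surface splines, the fill distance of the noisy RBF method is controlled by the number and depth of the low targets and by the regularisation used with them. Under the assumptions of Theorem 2, this bound identifies exactly the schedules for which the method converges. In particular, for depths bounded below, the correct requirement on the regularisation is $\gamma_n\to0$, which is weaker than the earlier condition by a factor of $n$.

Some cases remain open. We have not proved necessity for non-convergent $\gamma_n$, or for the linear spline with $\lim\gamma_n>0$. When $\gamma_n\to0$ and $n\gamma_n$ is unbounded, our counterexample uses iterative noise, although arbitrarily little of it, and we do not know whether exact data suffice. For schedules that are not regular, Theorem 1 gives only a sufficient condition.
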